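\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}

\def\G{\mathcal{G}}
\def\V{\mathcal{V}}
\def\E{\mathcal{E}}
\def\C{\mathcal{C}}
\def\H{\mathcal{H}}
\def\T{\mathbb{T}}
\def\view{{\sf View}}

\title{\LARGE \bf A One-Edge Proof of Statistical Privacy in Distributed Average Consensus on Bounded Real Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the privacy theorem of Gupta, Katz and Chopra for average consensus on real inputs with known bounds. The theorem concerns their masking protocol on an undirected network with private links. It states that passive colluding agents who do not form a vertex cut learn nothing about the other agents' inputs beyond their sum. The proof examines a single edge: moving an amount of input between two honest neighbors is undone by shifting one uniform random value that the colluding agents never see. Hence all the honest input can be moved to one agent without changing the distribution of their view. The argument uses no linear algebra, spanning tree or conditioning, and it never determines the distribution of the masks.
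\end{abstract}

\section{Introduction}
\label{sec:intro}

In \emph{distributed average consensus}, agents that communicate only with their neighbors compute the mean of their inputs~\cite{jadbabaie,boyd}. The usual algorithms show each input to the neighbors of its owner. Independent noise can hide the inputs, but it also perturbs the mean~\cite{nozari}.

Gupta, Katz and Chopra~\cite{gkc-real} keep the mean exact by masking the inputs, modulo~$1$, with random values that neighbors exchange and that cancel in the sum. Their main theorem says that this is perfectly private against any passive coalition that is not a vertex cut. Canceling masks go back to Chaum~\cite{chaum}, and are also used for financial data~\cite{abbe} and in secure aggregation~\cite{bonawitz,bell}.

The usual privacy proof first finds the joint distribution of the masks. Chaum~\cite{chaum} does this for bits, by computing the rank of an incidence matrix and counting the solutions of a linear system. The proofs for bounded integers~\cite{gkc-int} and bounded reals~\cite{gkc-real} start from the same rank formula. They show that the masks generated by a spanning tree are uniform subject to having sum zero, restore the other edges by induction, pass from masks to masked inputs, and condition on what the coalition knows. Uniformity subject to the sum is also the intermediate step in~\cite{bonawitz,bell} and, recently, in~\cite{joo}.

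A second approach compares two input vectors directly. One finds values on the honest edges that account for their difference, and shifts the randomness by those values. This requires solving a linear system on the graph, by the rank formula or by routing along a spanning tree. Sabater, Bellet and Ramon~\cite{gopa} use such routing to prove differential privacy for Gaussian masks.

The closest precedents for our argument are the following. Wang~\cite[Theorem~2]{wang} changes the inputs of two honest neighbors and compensates in parameters hidden from the adversary. That argument is for a different protocol, and shows that the same observations remain possible, without comparing their distributions. Changing the inputs of two parties at a time is a standard hybrid argument, used for summation over anonymous channels in~\cite{ikos,balle}. The shift of a uniform value is the usual proof of secrecy of the one-time pad.

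\subsection{Summary of Contribution}

We prove Theorem~1 of~\cite{gkc-real}, with its hypotheses and conclusion unchanged, in two steps:
\begin{enumerate}
\item The distribution of the coalition's view is the same whether a given amount of input is held by an honest agent or by an honest neighbor of that agent.
\item If the honest agents induce a connected graph, it is therefore the same as when one of them holds their entire sum.
\end{enumerate}
The complete proof is Appendices~\ref{app:edge} and~\ref{app:main}, and it invokes no result from the literature.

The protocol, the theorem and the devices credited above are not ours. The contribution is to show that the main step of each approach can be omitted. Unlike the first approach, we do not identify any distribution. Unlike the second, we do not construct or verify a solution of a linear system. The only calculation involves one random value and two agents, and transitivity of equality does the rest.

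\section{Notation and Preliminaries}
\label{sec:not}

Let $\T$ be the interval $[0,1)$ with addition modulo~$1$. For $\delta\in\T$, we write $\delta e_i$ for the vector in $\T^n$ with $\delta$ in position $i$ and $0$ elsewhere. We need one fact about probability. Since a rotation of the circle preserves length, \emph{adding a constant to one of several independent uniform elements of $\T$ leaves their joint distribution unchanged}.

The network is a simple undirected graph $\G=\{\V,\E\}$ with $\V=\{1,\ldots,n\}$, and $N_i$ is the set of neighbors of~$i$. For $\H\subseteq\V$, the subgraph induced by $\H$ is denoted by $\G_\H$.

\begin{definition}
A set $\C\subseteq\V$ is a \emph{vertex cut} if some two nodes of $\V\setminus\C$ are joined by no path in $\G_{\V\setminus\C}$.
\end{definition}

In particular, a $(t+1)$-connected graph has no vertex cut with $t$ or fewer nodes.

\subsection{Problem Formulation}

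We use the model of~\cite{gkc-real}. The graph $\G$ is connected, its links are private and authentic, and all agents know~$n$. Agent $i$ has a real input within known bounds, rescaled to $s_i\in[0,1/n)$. The goal is to compute $\frac1n\sum_i s_i$.

The agents in a set $\C$ are \emph{passive adversarial}: they follow the protocol, but pool everything they see. The agents in $\H=\V\setminus\C$ are \emph{honest}. We write $s_\C$ for the vector $s$ with its honest entries set to~$0$, and $\view_\C(s)$ for the random data seen by $\C$ when the input vector is~$s$.

\begin{definition}[\cite{gkc-real}]
\label{def:priv}
A protocol is \emph{perfectly $\C$-private} if, on $[0,1/n)^n$, the distribution of $\view_\C(s)$ depends on $s$ only through $s_\C$ and $\sum_{i\in\H}s_i$.
\end{definition}

\section{Private Distributed Average Consensus}
\label{sec:protocol}

The protocol of~\cite{gkc-real} has two phases.
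\begin{enumerate}
\item Every agent $i$ sends a value $r_{ij}\in\T$ to every neighbor~$j$. All these values are independent and uniform. Agent $i$ then forms its \emph{effective input}
\begin{equation}
\tilde s_i=s_i+\sum_{j\in N_i}(r_{ji}-r_{ij}) \pmod 1 .
\label{eq:eff}
\end{equation}
\item The agents compute $\sum_i\tilde s_i$ with any average consensus algorithm~$\Pi$, reduce it modulo~$1$, and divide by~$n$.
\end{enumerate}
Each $r_{ij}$ is added once and subtracted once, and $0\le\sum_i s_i<1$. The output is therefore the exact average.

As in~\cite{gkc-real}, we give the coalition every effective input. Let $r$ be the collection of all $r_{ij}$, and let $r_\C$ consist of those with $i\in\C$ or $j\in\C$. The view is
\begin{equation}
\view_\C(s)=\view_\C(s;r)=(s_\C,\ r_\C,\ \tilde s).
\label{eq:view}
\end{equation}
This triple determines the coalition's internal states and the values it receives in the first phase. An execution of $\Pi$ depends only on $\tilde s$ and on fresh randomness. Hence, if two inputs give~\eqref{eq:view} the same distribution, they still do so when the transcript of $\Pi$ is appended.

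\subsection{Privacy Analysis}

Formulas~\eqref{eq:eff} and~\eqref{eq:view} make sense for every $s\in\T^n$, since the bound $s_i<1/n$ is needed only to recover the average. For every $s\in\T^n$, let $P(s)$ denote the distribution of $\view_\C(s)$.

Suppose an amount $\delta$ of input is moved from an honest agent $i$ to an honest neighbor $j$, and $j$ sends it back by adding $\delta$ to $r_{ji}$. No effective input changes, and the coalition does not see $r_{ji}$. This gives the following.

\begin{lemma}
\label{lem:edge}
If $i,j\in\H$ are neighbors, then for all $x\in\T^n$ and $\delta\in\T$,
\[
P(x+\delta e_i)=P(x+\delta e_j).
\]
\end{lemma}
(The proof is in Appendix~\ref{app:edge}.)

When $\G_\H$ is connected, such moves bring all the honest input to one agent. The resulting vector records only $s_\C$ and the honest sum, and so we obtain the main theorem of~\cite{gkc-real}.

\begin{theorem}
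\label{thm:main}
If $\C$ is not a vertex cut of $\G$, then the protocol above is perfectly $\C$-private.
\end{theorem}
(The proof is in Appendix~\ref{app:main}.)

\begin{corollary}
If $\G$ is $(t+1)$-connected, then the protocol is perfectly $\C$-private whenever $|\C|\le t$.
\end{corollary}

The same argument applies inside each connected component of $\G_\H$. It yields the extension to vertex cuts stated in~\cite{gkc-real,gkc-int}, which we record together with its converse.

\begin{corollary}
\label{cor:cut}
Let $\C\subseteq\V$ be arbitrary, let the view be as in~\eqref{eq:view}, and let $s,s'\in[0,1/n)^n$. Then $P(s)=P(s')$ if and only if $s_\C=s'_\C$ and $s,s'$ have the same sum over each connected component of $\G_\H$.
\end{corollary}
(The proof is in Appendix~\ref{app:cut}.)

\section{Illustration}

Let $\G$ be the cycle $1,2,3,4$ and let $\C=\{4\}$, so that $\G_\H$ is the path $1,2,3$. Take $s=(0.20,\,0.10,\,0.15,\,0.05)$ and
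\begin{align*}
r_{12}&=0.3, & r_{23}&=0.9, & r_{34}&=0.5, & r_{41}&=0.7,\\
r_{21}&=0.6, & r_{32}&=0.2, & r_{43}&=0.1, & r_{14}&=0.4.
\end{align*}
Then $\tilde s=(0.80,\,0.10,\,0.45,\,0.15)$. We make two moves.
\begin{enumerate}
\item Move $0.20$ from agent $1$ to agent $2$, and raise $r_{21}$ to $0.8$. The inputs become $(0,\,0.30,\,0.15,\,0.05)$.
\item Move $0.30$ from agent $2$ to agent $3$, and raise $r_{32}$ to $0.5$. The inputs become $(0,\,0,\,0.45,\,0.05)$.
\end{enumerate}
Neither move changes $\tilde s$ or any value sent or received by agent~$4$. The two shifts depend on $s$ but not on $r$, so they preserve the distribution of $r$. Every input vector with $s_4=0.05$ and honest sum $0.45$ leads to the same final vector. The entries $0.30$ and $0.45$ exceed $1/n$, which is why $P$ is defined on all of~$\T^n$.

\section{Conclusion}

The privacy theorem of~\cite{gkc-real} follows from one identity on a single honest edge. The proof also exhibits a simulator. If $\C$ is not a vertex cut, the coalition can sample its own view by running the first phase with the honest sum at one honest agent and $0$ at the others.

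The only property of $\T$ used in proving Theorem~\ref{thm:main} is that it is an abelian group whose uniform distribution is invariant under shifts. With $\mathbb{Z}_p$ in place of $\T$, the same lines prove the theorem for bounded integer inputs in~\cite{gkc-int}.

\appendix

\subsection{Proof of Lemma~\ref{lem:edge}}
\label{app:edge}

Let $r'$ be $r$ with $\delta$ added to $r_{ji}$. By~\eqref{eq:eff}, replacing $r$ by $r'$ adds $\delta$ to $\tilde s_i$, subtracts $\delta$ from $\tilde s_j$, and changes no other effective input. Since $i$ and $j$ are honest, neither $r_\C$ nor the inputs of $\C$ are affected. Thus
\[
\view_\C(x+\delta e_i;\,r)=\view_\C(x+\delta e_j;\,r').
\]
As $r$ and $r'$ have the same distribution, the lemma follows.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix $h\in\H$ (if $\H$ is empty, there is nothing to prove). Every $i\in\H$ is joined to $h$ by a path in $\G_\H$, so Lemma~\ref{lem:edge} gives $P(x+\delta e_i)=P(x+\delta e_h)$ for all $x$ and $\delta$. Apply this to the terms $s_ie_i$ one at a time, with $x$ the sum of all the other terms:
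\[
P(s)=P\Big(s_\C+\sum_{i\in\H}s_ie_i\Big)=P\Big(s_\C+\sum_{i\in\H}s_ie_h\Big).
\]
The right side depends only on $s_\C$ and $\sum_{i\in\H}s_i$.
\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:cut}}
\label{app:cut}

Choose one agent in each component of $\G_\H$ and move the inputs of that component to it, as in Appendix~\ref{app:main}. This shows that $P(s)$ depends only on $s_\C$ and the component sums.

Conversely, let $K$ be the node set of a component, and sum~\eqref{eq:eff} over $i\in K$. The values exchanged inside $K$ cancel, and every other neighbor of $K$ lies in $\C$. Hence, modulo~$1$,
\[
\sum_{i\in K}s_i=\sum_{i\in K}\Big(\tilde s_i-\sum_{j\in N_i\cap\C}(r_{ji}-r_{ij})\Big).
\]
The left side lies in $[0,1)$, so it is a fixed function of the view, and so is $s_\C$. These quantities therefore agree for $s$ and $s'$ whenever $P(s)=P(s')$.
\hfill$\blacksquare$

\end{document}
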